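# THE COMPLEXITY OF FINDING A STATIONARY CONTROL FOR A SYSTEM WITH TWO PHASE VARIABLES

Claude

*Autonomous unpublished manuscript*

We study the terminal-cost control problem for discrete-time systems given by explicitly listed trigonometric polynomials with rational periods. With one phase variable, a nearly optimal control can be computed in polynomial time. For nonexpansive dynamics with bounded data, an $\varepsilon$-stationary control can be computed in time polynomial in the horizon and $1/\varepsilon$. We prove that both restrictions are sharp. With two phase variables, one control, bounded first and second derivatives and any Lipschitz constant $L>1$, it is PLS-complete to find a control on whose exact trajectory the exact penalty function has a subgradient shorter than a constant depending only on $L$.

## 1. INTRODUCTION

Let a system with phase vector $x(t)\in E^n$ and unconstrained control $u(t)\in E^m$ start from a given $x(0)$ and move according to

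$$x(t+1)=g(x(t),u(t)),\qquad t=0,\dots,T-1. \tag{1}$$

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the euclidean norm and $x_u$ for the trajectory of a control $u$. The problem is to minimize

$$J(u)=f(x_u(T)). \tag{2}$$

Let $L$ and $M$ be Lipschitz constants of $g(\cdot,u)$ and $f$ in the maximum norm. Nurminski [1] introduced the function

$$\Phi_\lambda(x,u)=f(x(T))+\lambda\max_t|x(t+1)-g(x(t),u(t))|$$

and showed that

$$\min_x\Phi_\lambda(x,u)=J(u)\qquad\text{for }\lambda\ge\lambda_0=M(1+L+\dots+L^{T-1}). \tag{3}$$

He proposed to improve the control along the shortest subgradient of $\Phi_\lambda$ instead of the gradient $J'(u)$ supplied by the adjoint system, and left the comparison of the two rules open. Both rules halt at any stationary control, so without convexity their realistic aim is a nearly stationary control. The standard estimates of the work needed for this contain the factor $L^T$, as (3) does. We ask whether any method can avoid this factor, at least for systems of low dimension.

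Let $\dot x$ be the variation of the trajectory caused by a variation $\dot u$ of the control, and put

$$\sigma(u)=\max_{\dot u\ne0}\frac{(f'(x_u(T)),\dot x(T))}{\big(\|\dot u\|^2+\sum_t\|\dot x(t)\|^2\big)^{1/2}}. \tag{4}$$

Every subgradient of $\Phi_\lambda$ at $(x_u,u)$ is the gradient of $f(x(T))$ plus a vector orthogonal to all $(\dot x,\dot u)$. For $\lambda\ge\lambda_0$ one of these subgradients is $(0,J'(u))$. Hence

$$\sigma(u)\le\text{length of the shortest subgradient}\le\|J'(u)\|. \tag{5}$$

We prove upper bounds for the right-hand measure and hardness for the left-hand one, so the results apply to all three.

The dimensions $n,m$ are fixed. The functions $f,g$ are trigonometric polynomials with a rational period in each variable, given by the full lists of their rational coefficients. The horizon is written in unary, and $x(0)$ and the accuracy $\varepsilon$ in binary. In this model any single stage can be optimized globally in polynomial time.

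PLS is the class of polynomial local search problems [2]. We call a problem PLS-complete if it reduces in polynomial time to a problem of this class and every problem of the class reduces to it.

Section 2 records that the search for a stationary control always reduces to PLS, and that it is tractable if $n=1$, or if $L\le1$ and the data and $1/\varepsilon$ are polynomially bounded. The main result is Theorem 4 in Section 5: the search is PLS-complete for $n=2$, $m=1$ and every $L>1$. This holds with bounded first and second derivatives and constant $\varepsilon$ if the period in the control may be short. It holds with period 1 if $\varepsilon$ is part of the input.

The closest earlier results concern functions of two variables evaluated by an arbitrary circuit or Turing machine. Their stationary points are hard to find on a square [3], and PLS-complete to find on the plane [4]. There the difficulty lies in the evaluating machine, which has polynomially many memory cells. Hardness is also known for explicit quadratic programs in many variables [5]. For objectives with a chain structure, Del Pia and Khajavirad [6] prove hardness of global minimization. On the positive side, complexity bounds for iterative linearization are given in [7], and [8] obtains polynomial dependence on the horizon when the linearized system can be stabilized. We know of no earlier hardness result for stationary controls of explicit smooth systems of fixed dimension.

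Two controls already fill a planar phase space and leave no coordinate free for computing. We therefore construct in Section 3 a new hard function, made only of functions of one variable. Section 4 evaluates it without leaving the plane. We borrow the encoding of local search by rows and columns from [3,9], and the mirror image that hides the maximum of a periodic function from [4]. Section 4 draws on reversible computation [10], on computation by maps of the plane [11], and on approximation by compositions of Hénon maps [12].

## 2. THE CONDITIONS UNDER WHICH A STATIONARY CONTROL IS EASY TO FIND

Call a quantity *moderate* if it is bounded by $2^p$, where $p$ is polynomial in the length of the input and of the parameters chosen before it. By the chain rule, $J$, $J'$ and $J''$ are moderate and can be computed to any number of digits in polynomial time. The next theorem uses standard arguments and marks the limits of the main result.

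**Theorem 1.**

*(a) Finding $u$ with $\|J'(u)\|\le\varepsilon$ reduces to a problem in PLS.*

*(b) If $n=1$, a control with $J(u)\le\min J+\varepsilon$ and $\|J'(u)\|\le\varepsilon$ can be found in polynomial time.*

*(c) Let $L\le1$, and let $|f|$ and the first two derivatives of $f,g$ be bounded by $B\ge1$. Then a control with $\|J'(u)\|\le\varepsilon$ can be found in time polynomial in the input length, $B$ and $1/\varepsilon$.*

*Proof.* Let $\Lambda$ bound $\|J''\|$.

(a) Put a grid of mesh $\eta$ on the torus of controls, and give each node a cost within $\eta^2$ of $J$. At a node with no cheaper neighbor, Taylor's formula gives $|J'(u)|\le(\Lambda/2+2)\eta$. A mesh with polynomially many digits suffices.

(b) In a fixed number of variables, solvability of a system of polynomial inequalities is decidable in time polynomial in their number, degrees and coefficient lengths [13]. By Taylor approximation and bisection we can therefore minimize or maximize $f$ and $g$ on a box, to any accuracy $\eta$, in polynomial time.

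Put $I_0=\{x(0)\}$. Given an interval $I_t$, find points $z_t^-,z_t^+\in I_t\times E^m$ at which $g$ is within $\eta$ of its minimum and maximum on this set. Let $I_{t+1}$ be a rational interval with ends within $\eta$ of these two extreme values. By induction every trajectory ends within $\eta(1+\dots+L^{T-1})$ of $I_T$.

Choose $\bar x(T)\in I_T$ minimizing $f$ to accuracy $\eta$. Going backwards, use bisection on the segment $[z_t^-,z_t^+]$ to find $(\bar x(t),u(t))$ with $|\bar x(t+1)-g(\bar x(t),u(t))|\le3\eta$. By (3),

$$J(u)\le f(\bar x(T))+3\eta\lambda_0\le\min J+\eta(1+4\lambda_0).$$

Since $\|J'(u)\|^2\le2\Lambda(J(u)-\min J)$, both claims follow for small $\eta$.

(c) For a unit $\dot u$, the first and second variations of the trajectory are $O(BT)$ and $O(B^3T^3)$. Thus we may take $\Lambda=O(B^4T^3)$. The gradient method with step $1/\Lambda$ needs $O(B\Lambda/\varepsilon^2)$ iterations. Q.E.D.

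## 3. A DISCRETE SEARCH PROBLEM AND A FUNCTION ON THE TORUS

Let a Boolean circuit compute a map $C$ of $\{1,\dots,N\}$ into itself, with $C(1)>1$. The problem ITER asks for an $i$ such that either $C(i)<i$, or $C(i)>i$ and $C(C(i))=C(i)$. It is PLS-complete [14]; see [4, Definition 2.2]. Call $i$ *active* if $C(i)>i$. If $i$ is active and $C(i)$ is not, then $i$ or $C(i)$ solves ITER.

For a set $A$ of integers, call $k\in A$ a *dead end* if neither $k+N$ nor $k+N+1$ belongs to $A$.

**Lemma 1.** *There is a set $A\subset\{0,\dots,2N^2-N-1\}$, containing $0$ and decidable in polynomial time, such that every dead end yields a solution of ITER in polynomial time.*

*Proof.* Mark a pair $(i,j)$, $1\le i\le j\le N$, if $j$ is active, or if $i$ is active and $j\le C(i)$. Let $A$ consist of the numbers $N(i-1)+(N+1)(j-1)$ of the marked pairs. Such a number determines its pair.

Let $(i,j)$ be marked. If $j$ is active, then $(i+1,j)$ is marked when $i<j$, and $(i,j+1)$ is marked when $i=j$. If $j$ is not active, then $i$ is active, and $(i,j+1)$ is marked unless $j=C(i)$. So at a dead end $i$ is active and $C(i)$ is not. Q.E.D.

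Let $\chi$ be the smooth step which equals $0$ for $z\le0$, equals $1$ for $z\ge1$, and equals $(1+e^{1/z-1/(1-z)})^{-1}$ in between. Then $\chi(1-z)=1-\chi(z)$, and on $(0,1)$

$$\chi'=\chi(1-\chi)\big(z^{-2}+(1-z)^{-2}\big)\ge4\min(\chi,1-\chi). \tag{6}$$

A *table function* is a function $w$ with integer values at the integers, extended by

$$w(j+z)=w(j)+(w(j+1)-w(j))\chi(z),\qquad0\le z\le1.$$

By (6), on $[j,j+1]$ it lies within $|w'|/4$ of one of its two end values.

Put

$$\theta=14N+7,\quad W=32N^2,\quad P=24W,\quad\nu=\tfrac1{100},\quad\mu=\pi\nu/P,\quad h_k=2k+5.$$

For $k\in A$, set $k'=k+N+1$ and $i_k=9$ if $k+N+1\in A$. Otherwise set $k'=k+N$ and $i_k=1$. Thus $k'\in A$ unless $k$ is a dead end. Define

$$H_k=h_{k'}-1,\qquad Z_k=1-(13-i_k)(H_k-1).$$

Then $H_k\ge h_k+1$ and $Z_k\le5-4H_k\le-2h_{k'}-1$. Define table functions $\alpha,\beta$ on the block of each $k\in A$ by

$$\alpha(14k+i)=\begin{cases}1,&0\le i<i_k,\\ Z_k,&i=i_k,\\ H_k,&i_k<i\le13,\end{cases}\qquad
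\beta(14k+i)=\begin{cases}0,&i=0,1,\\ h_k,&2\le i\le9,\\-2h_k,&10\le i\le13.\end{cases}$$

At all other integers let $\alpha=1$ and $\beta=0$. Finally, reset $\alpha(j)=0$ for all $j<i_0$.

These blocks lie in $[0,W-1]$, and $-12W\le\alpha\le W$, $|\beta|\le2W$. The function $\alpha$ increases only on the intervals $[14k+i_k,14k+i_k+1]$, $k\in A$, which we call *ascents*. The function $\beta$ decreases only on the intervals $[14k+9,14k+10]$, $k\in A$. A shift by $\theta$ carries the ascent of $k$ into $[14k'+2,14k'+9]$.

Let $a_0,b$ be the odd table functions of period $P$ given for $1\le j\le P/2$ by

$$a_0(j)=\begin{cases}\alpha(j-2W)-3W,&j\le3W,\\0,&j>3W,\end{cases}\qquad b(j)=\beta(j-W),$$

and put $a(s)=a_0(s)-\nu\sin(2\pi s/P)$.

Imagine that the rising parts of the graph of $a$ are moved to the right by $\theta$ and joined to the falling parts by horizontal segments. The next lemma says that a translate of this curve can cross the graph of $b$ from below only at a dead end.

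**Lemma 2.** *Let $|s|\le P/2$ and $0\le\vartheta\le1$, where*

$$\vartheta=0\ \text{ if }a'(s)\le-\mu,\qquad\vartheta=1\ \text{ if }a'(s)\ge\mu. \tag{7}$$

*Put $\bar y=s-W+\vartheta\theta$ and $\Delta=a(s)-b(\bar y)+3W$. If $|\Delta|<1/2$ and $a'(s)>b'(\bar y)$, then $s-2W$ lies on the ascent of a dead end.*

*Proof.* For $s\le0$ we have $a_0(s)\ge0$, so $\Delta\ge W-\nu$. For $s\ge3W$ we have $a_0(s)\ge1-3W$ and $b(\bar y)=0$, so $\Delta\ge1-\nu$. Hence $0<s<3W$. There the sine term of $a$ has its derivative in $[-2\mu,-\mu]$. With $z=s-2W$ we have $b(\bar y)=\beta(z+\vartheta\theta)$.

Suppose that $z$ is not on an ascent. Then $a'(s)\le-\mu$, so $\vartheta=0$ and $\beta'(z)<0$. Hence $z\in[14k+9,14k+10]$ for some $k\in A$, and necessarily $i_k=1$. This gives $\Delta\ge H_k-h_k-\nu\ge1-\nu$, a contradiction.

So $z$ is on the ascent of some $k$. Suppose that $k'\in A$. If $a'(s)\ge\mu$, then $\vartheta=1$ and $\Delta\le H_k-h_{k'}+\nu=-1+\nu$, which is excluded. Therefore $a'(s)<\mu$ and $\alpha'(z)<3\mu$, so $\alpha(z)$ is within $\mu$ of $Z_k$ or of $H_k$.

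In the first case $\Delta\le-1+\mu+\nu$, because $\beta\ge-2h_{k'}$ to the left of $z+\theta$. This is again excluded.

In the second case $|\beta(z+\vartheta\theta)-H_k|<0.6$. Now $\beta\le H_k-1$ to the left of $14k'+1$, and $\beta=H_k+1$ on $[14k'+2,z+\theta]$. So $z+\vartheta\theta$ lies in $[14k'+1,14k'+2]$, where $\beta$ rises, and the value of $\beta$ there is at least $0.4$ from both end values. By (6), $b'(\bar y)\ge1.6>a'(s)$, a contradiction. Q.E.D.

A second variable $v$ will enforce (7). It runs around a parallelogram with slightly rounded corners. Let $\bar p=O(W)$ be an integer bound for $|a'|$ and $|b'|$, and put $R=\bar pW+P+\frac12$. Let $\xi(v)=2\chi(v)-1$ on $[-1,1]$, extended by $\xi(v+2)=-\xi(v)$, and put $\zeta(v)=\xi(v-1)$. For a small $\eta>0$ define

$$X(v)=\tfrac\theta2\,\xi(v)+\big(W-\tfrac\theta2\big)\zeta(v)+\eta\sin\tfrac\pi2\big(v-\tfrac12\big),\qquad Y(v)=R\,\zeta(v).$$

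Fix an odd trigonometric polynomial $\tau$ of period 1 and a rational $\gamma\in(0,\nu]$ such that $\tau'\le\nu$ everywhere and $\tau'(z)\le-\gamma$ for $\frac1{48}\le|z|\le\frac12$. For $\tau'$ one may take a small multiple of $\cos^{2j}\pi z$ minus its mean, with $j$ a large constant. Put $\delta=\gamma/(4\bar pP)$, and let

$$S(c)=\chi\big(c+R+3W+\tfrac12\big)+\chi\big(c-R-3W+\tfrac12\big)-1,$$

which is an odd table function. The hard function is

$$F(s,v)=S(c)+\delta c+\tau(y/P),\qquad y=s+X(v),\quad c=a(s)-b(y)+Y(v). \tag{8}$$

It has periods $P$ and $4$, and it satisfies $|F|\le2$ and $F(-s,v+2)=-F(s,v)$.

**Theorem 2.** *One can take $\eta$ and $\varepsilon_0$ to be fixed negative powers of $N$ so that the following holds. If $|s|\le P/2$ and $|F_s|,|F_v|\le\varepsilon_0$ at $(s,v)$, then $\lfloor(|s|-2W)/14\rfloor$ is a dead end.*

*Proof.* By the symmetry we may assume $-\frac12\le v\le\frac32$. Write $p=a'(s)$. Differentiation gives

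$$F_s=(S'(c)+\delta)(p-b'(y))+\tau'(y/P)/P,\qquad F_v-X'F_s=(S'(c)+\delta)(Y'-pX').$$

Since $S'\ge0$, we can choose $\varepsilon_0<\gamma/(4P)$ so small in terms of $\eta$ that $|Y'-pX'|\le\eta\mu/2$. This means

$$\Big|Q\zeta'-p\Big[\tfrac\theta2\xi'+\tfrac{\pi\eta}2\cos\tfrac\pi2\big(v-\tfrac12\big)\Big]\Big|\le\frac{\eta\mu}2,\qquad Q=R-p\big(W-\tfrac\theta2\big)\ge1. \tag{9}$$

On $[0,1]$ we have $\zeta=-1$. On the rest of $[-\frac12,\frac32]$ we have $\xi'=0$, so (9) gives $|\zeta'|\le3\bar p\eta$, and then (6) gives $0\le\zeta+1\le\bar p\eta$. For small $\eta$ this forces $-\frac14\le v\le\frac54$, where the square bracket in (9) exceeds $\eta/2$.

If $p\le-\mu$, then (9) requires $\zeta'<0$, so $v<0$ and $\xi=-1$. If $p\ge\mu$, it requires $\zeta'>0$, so $v>1$ and $\xi=1$. Thus $\vartheta=(1+\xi)/2$ satisfies (7).

In the notation of Lemma 2, the numbers $y$ and $c$ differ from $\bar y$ and $\Delta-R-3W$ by at most $\eta N^{O(1)}$. Since $|\Delta|<P<R$, the second step of $S$ plays no part. So for small $\eta$

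$$F_s\le\big(\chi'(\Delta+\tfrac12)+\delta\big)\big(a'(s)-b'(\bar y)\big)+\frac{\tau'(\bar y/P)}P+\frac\gamma{4P}. \tag{10}$$

Suppose that $|\bar y|\le W/2$. Then $1\le s\le2W$, so $|\Delta|\le\nu$, $\chi'(\Delta+\frac12)\ge1$, $a'(s)\le-\mu$ and $b'(\bar y)=0$. Now (10) gives $F_s\le-\mu+\nu/P+\gamma/(4P)<-\varepsilon_0$, which is impossible.

Hence $W/2<|\bar y|\le P/2+W$, and $\tau'(\bar y/P)\le-\gamma$. The term with $\delta$ in (10) is at most $\gamma/(2P)$. Since $F_s>-\gamma/(4P)$, we must have

$$\chi'(\Delta+\tfrac12)\big(a'(s)-b'(\bar y)\big)>0,$$

and Lemma 2 applies. Q.E.D.

## 4. COMPUTATION BY MAPS OF THE PLANE

We use the following standard approximation property.

**Lemma 3.** *Let a function $h$ of a fixed number of variables have integer period $Q$ in each of them and be computable to any number of digits in polynomial time. Let its derivatives of every order $j\ge0$ be bounded by $B^{j+1}(j!)^2$, where $B\ge1$. Then a trigonometric polynomial with rational coefficients within $2^{-r}$ of $h$ in $C^3$ can be computed in time polynomial in $Q$, $B$ and $r$.*

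*Proof.* Integrating by parts $j$ times bounds the Fourier coefficient of index $k$ by $B(BQj^2/|k|)^j$. For $j=\lfloor\sqrt{|k|/(2BQ)}\rfloor$ this is at most $B2^{-j}$. So the terms beyond a polynomial index are negligible, and the discrete Fourier transform on a grid of polynomial size gives the others with the required accuracy. Q.E.D.

Such bounds define the Gevrey class of order 2. It contains $\chi$ and is closed under sums, products, primitives and composition [15]. Wherever we use Lemma 3, the numbers $Q$ and $B$ are polynomially bounded.

**Definition.** A *program* is a composition of polynomial maps of $E^2$ of degree at most 2 with rational coefficients. A smooth map $\Psi:E^2\to E^2$, depending on the input, is *programmable* if

(i) $\Psi(0)$ and the derivatives of $\Psi$ of each fixed positive order are moderate, uniformly on $E^2$;

(ii) for each $r$ one can compute, in time polynomial in $r$ and the input length, a program which on $|x|\le2^r$ has moderate intermediate values and is within $2^{-r}$ of $\Psi$ in $C^1$.

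A composition of polynomially many programmable maps is programmable, since (i) and the chain rule show that each error is amplified by only a moderate factor. All affine changes of variables below, and their inverses, have moderate and efficiently computable coefficients, so they are programmable.

In this section $O(\rho)$ denotes a term bounded in $C^1$ by $\rho$ times a moderate number independent of $\rho$. It can be made smaller than $2^{-r}$ by a choice of $\rho$ with polynomially many digits. We write $\nabla^\perp K=(-\partial_2K,\partial_1K)$.

**Lemma 4.** *If a function $h$ of one variable satisfies the conditions of Lemma 3 with polynomially bounded $Q$ and $B$, then the shear $x\mapsto(x_1,x_2+h(x_1))$ is programmable.*

*Proof.* Composing such shears adds their functions, and affine conjugation changes amplitude, frequency and phase. By Lemma 3 it is enough to treat $h=\sin$.

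Let $\phi$ be a fixed smooth function of compact support which equals $2z^2-1$ on $[-2,2]$. For $j\ge r+2$ and $|z|\le2^r$ its $j$-th iterate satisfies

$$\phi^j(z/2^j)=\cos\big(2^j\arcsin(z/2^j)\big).$$

This differs from $\cos z$ in $C^2$ by at most a constant times $8^r4^{-j}$.

Let $\Psi$ be the $j$-th iterate of the diffeomorphism $x\mapsto(\phi(x_1)-\kappa x_2,\,x_1)$, where $\kappa>0$ is small. Its Jacobian is $\kappa^j$, and $\partial_1\Psi_1(x_1,0)=(\phi^j)'(x_1)+O(\kappa)$. Inverting the derivative of $\Psi$ gives

$$\Psi^{-1}\big(\Psi(x)+(0,\rho\kappa^j)\big)=x+\rho\nabla^\perp\Psi_1(x)+O(\rho^2).$$

Multiply $x_2$ by $\rho$ before applying this map, and divide it by $\rho$ afterwards. On a moderate set the result is

$$(x_1,\ x_2+\partial_1\Psi_1(x_1,0))+O(\rho).$$

Choose $j$, then $\kappa$, then $\rho$. After a rescaling of the two coordinates, this map approximates the sine shear as closely as required.

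For $|x_1|\le1$ the orbit of $x_1$ under $\phi$ stays in $[-1,1]$. The arguments of $\phi$ in the forward pass are $O(\kappa)$-close to this orbit, and those in the backward pass are $O(\rho)$-close to the forward ones. So $\phi$ is used only on $[-2,2]$, and all the factors may be taken quadratic. Q.E.D.

A *kick with Hamiltonian $K$* is a family of programmable maps

$$x\mapsto x+\rho\nabla^\perp K(x)+O(\rho^2),$$

indexed by small rational $\rho>0$, where the derivatives of $K$ are moderate.

If $K$ is a single harmonic, then $x+\rho\nabla^\perp K(x)$ is a sine shear in suitable affine coordinates, so it is a kick. Composing kicks adds their Hamiltonians. Let $\Psi$ have constant Jacobian and be programmable together with its inverse. Conjugation by $\Psi$ turns the Hamiltonian $K$ into $K\circ\Psi$ divided by this Jacobian. Hence every sum of polynomially many functions $K\circ\Psi$, with trigonometric polynomials $K$ and such maps $\Psi$, is the Hamiltonian of a kick.

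Put $\omega(z)=\chi(2+4z)\chi(2-4z)$. It equals 1 for $|z|\le\frac14$ and 0 for $|z|\ge\frac12$.

**Lemma 5.** *Let $w$ be an odd table function which vanishes outside a moderate interval and whose partial sums $\bar w(j)=\sum_{i\le j}w(i)$ are computable in polynomial time. Let $\hat w$ be its primitive of compact support, and fix a rational $d\in(0,\frac12]$. For each $r$ one can construct in polynomial time a Hamiltonian of the above kind which is within $2^{-r}$ of $\hat w(x_1)\,\omega(x_2/d)$ in $C^3$ on the strip $|x_1|\le2^r$, $|x_2|\le\frac12$.*

*Proof.* The function $\psi(z)=\int_{z-1}^z(\chi(y+1)-\chi(y))\,dy$ is supported in $[-1,2]$, and summation by parts gives

$$\hat w(z)=\sum_j\bar w(j)\,\psi(z-j).$$

Split this sum according to $j\bmod8$ and to the sign and binary digits of $\bar w(j)$. After an affine change of $x_1$, it remains to treat

$$\omega(x_2/d)\sum_ie(i)\,\psi(8(x_1-i)), \tag{11}$$

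where $e(i)\in\{0,1\}$ is computable in polynomial time.

Call the squares $(i,j)+[-\frac14,\frac14]^2$ with integer $i,j$ *cells*. Take a list of polynomially many odd primes of polynomial size. For each prime $q$ of the list, a cell carries two digits, $U_q=i\bmod q$ and $V_q=j\bmod q$. Let $m_q$ be a moderate integer congruent to 1 modulo $q$ and to 0 modulo the other primes.

For any map $\varphi$ from residues modulo $q'$ to residues modulo $q$, consider the shear

$$x_2\mapsto x_2+m_q\sum_i\varphi(i\bmod q')\,\omega(x_1-i).$$

By Lemma 4 it is programmable together with its inverse. It permutes the cells by translations, and its only effect on the digits is to add $\varphi(U_{q'})$ to $V_q$. A horizontal shear likewise adds $\varphi(V_{q'})$ to $U_q$.

Three such operations on the digits of $q'$ give

$$(U,V)\to(U+V,V)\to(U+V,-U)\to(V,-U).$$

Conjugating by them, we can also add $\varphi(V_{q'})$ to $V_q$ for $q\ne q'$.

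These operations evaluate any Boolean circuit on the cells $(i,0)$, where all $V_q$ are initially zero. Reserve enough primes for their digits $U_q$ to determine $i$ on the strip, and take a NAND circuit which computes $e(i)$ from the bits of these digits. Write each input bit into a fresh digit $V_q$. For each gate, add its two inputs into a fresh digit, and write into another fresh digit the indicator that this sum differs from 2.

We obtain a diffeomorphism $\Psi$ of Jacobian 1, programmable together with its inverse. It permutes the cells by translations and sends the cell $(i,0)$ of the strip to a cell with $V_{q^*}=e(i)$, where $q^*$ is the output prime. The function

$$K(x)=\sum_i\psi(8(x_1-i))\sum_{j\equiv1\ (\mathrm{mod}\ q^*)}\omega((x_2-j)/d)$$

has period $q^*$ and vanishes outside the cells. On the cells of the strip, $K\circ\Psi$ equals (11). On the rest of the strip both vanish, because $\Psi$ maps the complement of the cells onto itself. It remains to approximate $K$ by Lemma 3. Q.E.D.

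Lemma 5 applies to $a_0$ and $b$, restricted to $[-P/2,P/2]$ and extended by zero. Indeed, on every block $k\ge1$ the values of $\alpha$ sum to 14 and those of $\beta$ sum to 0, whether or not $k\in A$. So the partial sums are computable in polynomial time. Both primitives are supported in $[-P/6,P/6]$. The lemma also applies to $S$, cut off symmetrically beyond the range of $c$.

**Theorem 3.** *Given the circuit $C$ and a number $r$, one can construct in time polynomial in $r$ and the size of $C$ a system in $E^2$*

$$z(t+1)=\Pi_t(z(t),v(t)),\qquad z(0)=0,\quad t=0,\dots,T_0-1,$$

*with the following properties. Each $\Pi_t$ has rational coefficients, is a polynomial in $z$ of degree at most an absolute constant $D$, and is a trigonometric polynomial of period 1 in the scalar $v$. Only $\Pi_0$ and one other map $\Pi_{t^*}$ depend on $v$. All states are moderate, and $z_2(T_0)$ is within $2^{-r}$ of $\frac13F(Pv(0),4v(t^*))$ in $C^1$.*

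*Proof.* Identify $E^2$ with the complex plane. We shall keep $y$ in the argument of $z$, and $c$ in a small deviation of its modulus from 1.

First we transfer Lemma 5 to the unit circle. Fix a periodic function $h$ as in Lemma 3 which equals $\frac1{2\pi}\arcsin z-\sqrt{1-z^2}$ for $|z|\le\sin\frac{2\pi}5$. Let $\Xi$ be the map which adds $h(x_2)$ to $x_1$, then subtracts $\sin2\pi x_1$ from $x_2$, and then divides $x_2$ by 4. It has constant Jacobian, takes the circle into $|x_2|\le\frac12$, and satisfies

$$\Xi(e^{2\pi i\varphi})=(\varphi,0)\qquad\text{for }|\varphi|\le\tfrac15.$$

By injectivity and compactness there is a constant $d$ such that the image of the remaining arc misses the rectangle $|x_1|\le\frac16$, $|x_2|\le d$.

For $w=a_0$ or $w=-b$, the function $K=-\frac\pi P\hat w(P\Xi_1)\,\omega(\Xi_2/d)$ therefore satisfies

$$K(e^{2\pi is/P})=-\frac\pi P\hat w(s),\qquad|s|\le P/2.$$

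On the circle, $(z,\nabla^\perp K)$ is minus the angular derivative of $K$. So at a point $z=e^{2\pi is/P}+O(\rho)$, a kick with this Hamiltonian adds $\rho w(s)+O(\rho^2)$ to $\|z\|^2$.

Write $s=Pv(0)$ and $v=4v(t^*)$, and perform the following steps.

STEP 0. Set $z=e^{2\pi iv(0)}$.

STEP 1. Apply the kick for $a_0$ and translate by $(0,-\rho\nu/2)$. Now $\|z\|^2=1+\rho a(s)+O(\rho^2)$.

STEP 2. At time $t^*$, multiply $z$ by $(1+\rho Y(v)/2)\,e^{2\pi iX(v)/P}$.

STEP 3. Apply the kick for $-b$. Now $z=e^{2\pi iy/P}+O(\rho)$ and $\|z\|^2=1+\rho c+O(\rho^2)$, with $y,c$ as in (8).

STEP 4. Let $\tilde\tau$ be a fixed polynomial on $E^2$ with $\tilde\tau(e^{2\pi i\varphi})=\tau(\varphi)$. Replace $z$ by

$$\big((\|z\|^2-1)/\rho,\ \ \delta(\|z\|^2-1)+\rho\tilde\tau(z)\big).$$

The coordinates are now $c+O(\rho)$ and $\rho(\delta c+\tau(y/P))+O(\rho^2)$.

STEP 5. Apply the kick with Hamiltonian $\hat S(x_1)\omega(x_2/d)$, which adds $\rho S(c)+O(\rho^2)$ to $z_2$. Divide $z_2$ by $3\rho$.

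The result is $z_2=F/3+O(\rho)$.

Lemma 5 supplies the three Hamiltonians only approximately. This replaces $a,b,S$ in (8) by functions arbitrarily close to them in $C^2$, independently of $\rho$. Fix this accuracy first, and then choose $\rho$. Finally, replace the kicks by programs and the multiplier of Step 2 by a trigonometric polynomial, and round the coefficients. Each error is amplified by a moderate factor which is known when the corresponding accuracy is chosen. So polynomially many digits suffice throughout. Q.E.D.

## 5. THE COMPLETENESS THEOREM

**Theorem 4.** *Fix $L>1$ and put $\varepsilon_L=\frac14\sqrt{1-1/L}$. Consider the problems (1), (2) with*

$$n=2,\qquad m=1,\qquad x(0)=0,\qquad f(x)=\sin(\pi x_2/4),$$

*in which $g$ is a listed trigonometric polynomial with rational periods, is $L$-Lipschitz in $x$, and has first and second derivatives bounded by a suitable constant depending only on $L$.*

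*Finding a control with $\sigma(u)\le\varepsilon_L$ is PLS-complete. The same holds for the other two measures in (5), with any $\lambda\ge\lambda_0$. If $g$ is required to have period 1 in $u$, these problems remain PLS-complete with the accuracy $\varepsilon$ given in binary as part of the input.*

*Proof.* By Theorem 1(a) and (5), only the hardness for $\sigma$ has to be shown.

Apply Theorem 3 with $2^{-r}\le\varepsilon_0/12$. Substitute $v(t)=\Omega u(t)$, where $\Omega=\lceil4/\varepsilon_0\rceil$. Let $s$ be $P\Omega u(0)$ reduced to $[-P/2,P/2]$, and call $u$ *successful* if $\lfloor(|s|-2W)/14\rfloor$ is a dead end. By Lemma 1, a successful control solves ITER.

We always have $|z_2(T_0)|\le1$. If $u$ is not successful, Theorem 2 gives a signed coordinate vector $\dot u$ along which the derivative of $z_2(T_0)$ is a number

$$p\ge\Omega\varepsilon_0/4\ge1.$$

The intermediate states also enter (4), and their variations may be large. We therefore run the computation on a very small scale. Choose a rational $q$ with $\sqrt L\le q<L$, and let $B$ be a large integer depending only on $L$. Put $\varrho=q^{-j}$. Replace each stage $\Pi_t$ by the map

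$$w\mapsto\varrho^{D+1}\Pi_t(w/\varrho,v), \tag{12}$$

followed by $Dj$ stages $w\mapsto qw$. Together they take $\varrho z(t)$ to $\varrho z(t+1)$. At the end add $j$ stages $w\mapsto(0,qw_2)$. Denote the new stages by $\hat\Pi_t$ and their number by $T=T_0(Dj+1)+j$. The final state is $(0,z_2(T_0))$.

The coefficients of (12) are at most $\varrho$ times a moderate number independent of $j$. So are the states before the last $j$ stages and their variations. A polynomially large $j$ therefore ensures that

(i) $|w(t)|\le1$ for all $t$;

(ii) the variations of all but the last $j$ states have sum of squares at most 1;

(iii) the maps (12), with $v=\Omega u$, and their first two derivatives in $(w,u)$ are at most $1/B$ for $|w|\le2$.

Next we remove the dependence on time by placing stage $t$ near the point $(Bt,0)$. Let $\varsigma$ be the odd function with

$$\varsigma'(z)=1-2\chi(|z|-1)+\chi(|z|-\tfrac52).$$

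Then $\varsigma(z)=z$ for $|z|\le1$ and $\varsigma(z)=0$ for $|z|\ge4$, while $|\varsigma|\le2$ and $|\varsigma'|\le1$ everywhere. Let $\Theta$ be the even function of period $2BT$ given for $0\le t<T$ and $0\le z\le B$ by

$$\Theta(Bt+z)=Bt+\frac B{B-9}\int_0^z\big(\chi(y-4)-\chi(y-B+5)\big)\,dy.$$

It equals $Bt$ within distance 4 of $Bt$, and $|\Theta'|\le q$ for large $B$. Put

$$g^0(x,v)=(B+\Theta(x_1),0)+\sum_{t=0}^{T-1}\omega\Big(\frac{x_1}B-t\Big)\,\hat\Pi_t\big(\varsigma(x_1-Bt),\varsigma(x_2),v\big),$$

where the sum is extended from $|x|\le BT$ with period $2BT$ in $x_1$ and $x_2$. By (i), the trajectories of $g^0(x,\Omega u)$ are

$$x(t)=(Bt,0)+w(t).$$

The functions $\Theta'(x_1)$ and $\varsigma'(x_1-Bt)$ are never nonzero together, and at most one term of the sum is nonzero at any point. The derivatives of the cutoffs and of the maps (12) contribute at most a constant times $1/B$. So every absolute row sum of $\partial g^0/\partial x$ is at most $q+\mathrm{const}/B$, which is less than $L$ for large $B$. The first and second derivatives of $g^0(x,\Omega u)$ are bounded in terms of $L$ alone.

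Let $u$ be unsuccessful. Along $\dot u$, the variations of the last $j$ states have lengths $p,\ p/q,\ p/q^2,\dots$. Also $\partial f/\partial x_2\ge\frac12$ for $|x_2|\le1$. By (ii) and (4),

$$\sigma(u)\ge\frac{p/2}{\big(2+p^2/(1-q^{-2})\big)^{1/2}}\ge\frac{\sqrt{1-q^{-2}}}{2\sqrt3}\ge\frac2{\sqrt3}\,\varepsilon_L. \tag{13}$$

Finally, use Lemma 3 to approximate $g^0$ by a trigonometric polynomial $\tilde g$, and set $g(x,u)=\tilde g(x,\Omega u)$. Trajectories and their variations change by a moderate multiple of the approximation error, uniformly in $u$. With polynomially many digits of accuracy, the derivative bounds persist and $\sigma(u)>\varepsilon_L$ for every unsuccessful control. Hence every control with $\sigma(u)\le\varepsilon_L$ solves ITER.

For the last assertion take $\Omega=1$. Then $p\ge\varepsilon_0/4$, and the first inequality in (13) gives the same conclusion with $\varepsilon$ any positive rational at most $\varepsilon_0\varepsilon_L/4$. Q.E.D.

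Adding idle coordinates extends the theorem to all fixed $n\ge2$ and $m\ge1$.

## 6. COMPUTATIONAL CONSEQUENCES

Suppose that some problem in PLS has no polynomial algorithm. Consider the listed trigonometric systems of dimension $n$ with Lipschitz constant $L$. By Theorems 1 and 4, an $\varepsilon$-stationary control can be found in time polynomial in the input length, the bounds on the data and $1/\varepsilon$ if and only if

$$n=1\quad\text{or}\quad L\le1.$$

For $n\ge2$ this is exactly the range in which the penalty parameter $\lambda_0$ of (3) grows polynomially with $T$. Outside it, neither the shortest subgradient nor the adjoint gradient gives a polynomial method in the worst case, and neither does any other rule.

The hardness concerns exact trajectories. Suppose that the data are bounded and that (1) may be violated by $\varepsilon$. Then the gradient method for a quadratic penalty of weight of order $\varepsilon^{-2}$, started on any trajectory, reaches an approximate Kuhn–Tucker point in polynomially many steps. Theorem 4 shows that passing from such a point to a nearly stationary exact trajectory is PLS-hard.

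Two questions remain open here. At constant accuracy, our construction uses an exponentially short period in the control, with a correspondingly small amplitude. We do not know whether constant accuracy is hard for $n=2$ and period 1. A scalar system with an additive running cost is a special case of $n=2$, and neither Theorem 1(b) nor Theorem 4 decides it.
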